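\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\usepackage{parskip}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\vp}{\varepsilon}
\newcommand{\ballc}{\overline{\mathbb B}}
\newcommand{\dist}{\mathbf d}
\newcommand{\PAS}{\ensuremath{\mathbf{PAS}}}
\DeclareMathOperator{\inti}{int}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\argmin}{argmin}

\begin{document}

\title{\bfseries Smooth Steepest Descent Models for Semistable Differential Inclusions Governed by Maximally Monotone Operators}
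\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the inclusion $\dot x\in f(x)-A(x)$ in $\R^n$, where $f$ is Lipschitz and $A$ is an arbitrary maximally monotone operator. Let $Z$ be a closed, possibly unbounded, pointwise asymptotically stable set. We prove that, on a neighborhood of $Z$ containing any prescribed compact part of the basin, the inclusion is a continuous image of the Euclidean steepest descent flow of a $C^\infty$ function on $\R^n$ whose set of minimizers is $Z$. This flow is again pointwise asymptotically stable. The map relating the two systems preserves time, fixes $Z$, and is as close to the identity as desired, and the two systems stay uniformly close on the whole half-line. If $A$ has full domain, the model exists on the entire basin. If in addition solutions do not merge, the map is a conjugacy. As a consequence, a compact set is pointwise asymptotically stable for some inclusion of this type if and only if it has a smooth mapping cylinder neighborhood.
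\end{abstract}

\section{Introduction}

Many dissipative systems come to rest at a point that depends on where they started. Oscillators with dry friction, consensus protocols and descent methods with nonunique minimizers all behave in this way. A common model for them is
\begin{equation}\label{DI}\tag{$\mathcal{DI}$}
\dot x(t)\in f(x(t))-A(x(t))\quad\text{a.e. }t\ge0,\qquad x(0)\in C:=\cl(\dom A),
\end{equation}
where $A:\R^n\rightrightarrows\R^n$ is maximally monotone and $f:C\to\R^n$ is Lipschitz. The appropriate stability notion is \emph{pointwise asymptotic stability} (\PAS) of a set $Z$: each point of $Z$ is a Lyapunov stable equilibrium, and each solution that starts near $Z$ has a limit in $Z$. When $Z$ is the set of all equilibria, one speaks of \emph{semistability}.

Most of the work on this notion concerns tests for it. Bhat and Bernstein gave nontangency and arc-length criteria for differential equations \cite{BB03,BB10}. Discontinuous systems are treated in \cite{HHB}, and Goebel developed a theory of set-valued Lyapunov functions \cite{Goebel}. For \eqref{DI}, the main tool is the theory of nonsmooth Lyapunov pairs \cite{AHT,AHN}. Recent contributions include \cite{Saoud,CS}.

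Saoud, Th\'era and Dao \cite{STD} proposed to study \PAS{} through a simpler system that retains the structure of \eqref{DI}. They split $A$ into a convexified limit mapping and a normal cone, assume that the first part is uniformly bounded, and replace it by the Steiner selection of a Lipschitz outer approximation. In their work the simpler system is an auxiliary device, and no relation between the two families of trajectories is asserted. Their proposal leads to a basic question. \emph{Does a semistable inclusion have a single-valued, regular model which has the same equilibria, is again semistable, and reproduces the solutions for all time?} Regularizing the operator does not provide one. In the friction example of \cite{STD}, the regularization replaces a ball of equilibria by a single point, and the error on the half-line does not tend to zero (Example~\ref{ex:friction}).

For an isolated equilibrium there are classical normal forms. Gr\"une, Sontag and Wirth \cite{GSW} transform an asymptotically stable differential equation into an exponentially stable one. Kvalheim \cite{Kvalheim} and Jongeneel \cite{Jon24} deform such equations into gradient systems through stable systems. For a class of discontinuous fields, Jongeneel \cite{Jon25} obtains a conjugacy to $\dot x=-x$ away from the equilibrium. These transformations are in general far from the identity. For general sets of equilibria, B\'arta, Chill and Fa\v sangov\'a \cite{BCF} show that an equation with a strict Lyapunov function is a gradient system for a suitable Riemannian metric. That metric depends on the equation and is defined only off the equilibria. None of these results answers the question above.

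\textbf{Contribution and novelty.}
We show that the answer is positive for every maximally monotone operator, and that the model can always be taken to be
\begin{equation}\label{SD}\tag{$\mathcal{SD}$}
\dot x(t)=-\nabla\Phi(x(t)),\qquad \Phi\in C^\infty,
\end{equation}
in the same space and with the Euclidean gradient. On a neighborhood of $Z$ that contains any given compact part of the basin, the solutions of \eqref{DI} are exactly the curves $h(x(t))$, where $x(\cdot)$ solves \eqref{SD} and $h$ is a continuous map that fixes $Z$ and is uniformly close to the identity (Theorem~\ref{thm:main}). No boundedness is required of $A$ or $Z$, and $\dom A$ may have empty interior. If $\dom A=\R^n$, the model covers the whole basin (Theorem~\ref{thm:global}). To our knowledge this is new even for $A=0$. In that case it says that every globally semistable Lipschitz differential equation is conjugate to a smooth steepest descent, by a homeomorphism that fixes the equilibria and is arbitrarily close to the identity. We also determine which compact sets can be \PAS{} (Theorem~\ref{thm:sets}).

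Two ideas drive the proof. First, a gradient flow can be made to follow a given flow across a region between two hypersurfaces. To do so we add to a potential small, steep corrugations that confine its gradient lines to thin tubes. Steering one gradient line along a groove is familiar from the nonconvergence examples in \cite{PdM,AMA}, and corrugations are a basic tool of convex integration \cite{Gromov}. Here all trajectories have to be steered at once, at the right speed, and without creating critical points. Second, we cut a neighborhood of $Z$ into infinitely many such regions and cancel in each one the error made in the previous ones. This turns an approximation into an exact statement. The scheme is in the spirit of Brown's theorem on limits of near-homeomorphisms \cite{Brown}.

Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:main} states the results. Section~\ref{sec:ingr} develops the tools and Section~\ref{sec:proofs} proves the theorems. Section~\ref{sec:appl} gives applications and Section~\ref{sec:concl} concludes. An elementary construction is postponed to the appendix.

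\section{Notation and Preliminaries}\label{sec:prelim}

We write $\ballc(x,r)$ for closed balls, $\dist(\cdot;C)$ for the distance to $C$, and $P$ for the projection onto the closed convex set $C$. Level sets are denoted by $[\psi\ge0]$, $[\Phi\le c]$, and so on. \emph{Smooth} means $C^\infty$. For a vector field $Y$ and a function $u$ we put $Yu:=\langle\nabla u,Y\rangle$. We denote by $L$ a Lipschitz constant of $f$, and extend $f$ to $\R^n$ as $f\circ P$.

The following facts can be found in \cite{Brezis}. For each $x\in C$, problem \eqref{DI} has a unique locally absolutely continuous solution $t\mapsto S_tx$. It is locally Lipschitz on $[0,\infty)$ if $x\in\dom A$, and $\|S_tx-S_ty\|\le e^{Lt}\|x-y\|$. The resolvents $J_\mu=(I+\mu A)^{-1}$ are nonexpansive, depend continuously on $\mu>0$, and converge to $P$ locally uniformly as $\mu\downarrow0$. The Yosida approximation $A_\mu=(I-J_\mu)/\mu$ satisfies $A_\mu x\in A(J_\mu x)$.

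\begin{definition}
A nonempty closed set $Z\subset C$ is \PAS{} for \eqref{DI} if every point of $Z$ is a Lyapunov stable equilibrium and the \emph{basin}
\[
\Omega:=\{x\in C:\ S_tx\text{ converges to a point of }Z\text{ as }t\to\infty\}
\]
is a neighborhood of $Z$ in $C$. The same terms are used for \eqref{SD}.
\end{definition}

The definition in \cite{STD} asks for a neighborhood of uniform width, so it implies this one. The next lemma is well known for differential equations \cite{BB03}. Its proof works for any continuous semiflow.

\begin{lemma}\label{lem:limit}
Let $Z$ be \PAS{} and put $S_\infty x:=\lim_{t\to\infty}S_tx$. Then $\Omega$ is open in $C$, and $(t,x)\mapsto S_tx$ is continuous on $[0,\infty]\times\Omega$.
\end{lemma}

\begin{proof}
Let $x\in\Omega$ and $\eta>0$. The point $z=S_\infty x$ has a relatively open neighborhood $V\subset\Omega$ whose solutions remain in $\ballc(z,\eta)$. Choose $T$ with $S_Tx\in V$. For $x'\in C$ near $x$ we have $S_Tx'\in V$. Hence $x'\in\Omega$ and $S_tx'\in\ballc(z,\eta)$ for all $t\in[T,\infty]$.
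\end{proof}

On the open set $U:=P^{-1}(\Omega)$ we define the continuous maps
\[
\Pi x:=S_\infty Px,\qquad \omega(x):=\|x-Px\|+\sup_{t\ge0}\|S_tPx-\Pi x\|.
\]
The function $\omega$ vanishes exactly on $Z$, and
\[
\|x-\Pi x\|\le\omega(x),\qquad \Pi(S_tPx)=\Pi x,\qquad \omega(S_tPx)\le\omega(x).
\]
To handle unbounded sets $Z$ we use the open sets
\[
O_b:=\{x\in U:\ (1+\|\Pi x\|)\,\omega(x)<b\},\qquad b>0.
\]
They contain $Z$, exhaust $U$, and satisfy $S_t(O_b\cap C)\subset O_b$. If $N\subset O_b$ is closed in $\R^n$, then $\omega<b$ on $N$ and $\omega$ tends to zero at infinity in $N$. Since $\|S_tPx-x\|\le2\omega(x)$, Lemma~\ref{lem:limit} shows that
\begin{equation}\label{eq:uc}
\omega,\ \Pi\text{ and }(t,x)\mapsto S_tPx\text{ are uniformly continuous for }x\in N,\ t\ge0 .
\end{equation}

\section{Main Results}\label{sec:main}

Throughout, $A$ is maximally monotone, $f$ is Lipschitz, and $\phi_t$ denotes the flow of \eqref{SD}.

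\begin{theorem}[Steepest descent model]\label{thm:main}
Let $Z$ be a closed \PAS{} set for \eqref{DI} with basin $\Omega$, let $K\subset\Omega$ be compact, and let $\vp>0$. There are a smooth function $\Phi:\R^n\to[0,\infty)$ with $\Phi^{-1}(0)=Z$, a set $N=[\Phi\le c]$ with $c>0$, and a continuous map $h:N\to C$ with the following properties.
\begin{enumerate}[(i)]
\item $K\subset\inti N$, $N\cap C\subset\Omega$, and $\Phi$ has no critical point in $N\setminus Z$.
\item $Z$ is \PAS{} for \eqref{SD}. Every solution of \eqref{SD} starting in $N$ exists for all $t\ge0$ and converges to a point of $Z$.
\item $h(N)=N\cap C$, $h$ is the identity on $Z$, and for all $x\in N$ and $t\ge0$,
\begin{equation}\label{eq:semi}
\|h(x)-x\|<\vp,\qquad h(\phi_tx)=S_t\,h(x).
\end{equation}
\item $\|\phi_tx-S_tx\|<\vp$ for all $x\in N\cap C$ and all $t\ge0$.
\end{enumerate}
\end{theorem}

Conversely, the existence of such a model implies that $Z$ is \PAS{} for \eqref{DI}; see Remark~\ref{rem:converse}. In the absence of state constraints, one model serves for the whole basin.

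\begin{theorem}[Global model and conjugacy]\label{thm:global}
Suppose that $\dom A=\R^n$. Let $Z$ be a closed \PAS{} set for \eqref{DI} with basin $\Omega$, and let $\vp>0$. There are a smooth function $\Phi:\Omega\to[0,\infty)$ and a continuous surjection $h:\Omega\to\Omega$ with the following properties.
\begin{enumerate}[(i)]
\item $Z$ is both the zero set and the critical set of $\Phi$, and it is \PAS{} for \eqref{SD}. Every solution of \eqref{SD} exists in $\Omega$ for all $t\ge0$ and converges to a point of $Z$.
\item $h$ is the identity on $Z$. For all $x\in\Omega$ and $t\ge0$, \eqref{eq:semi} holds and $\|\phi_tx-S_tx\|<\vp$.
\end{enumerate}
If every $S_t$ with $t<\infty$ is injective on $\Omega$, in particular if $A=0$, then $h$ can be chosen to be a homeomorphism.
\end{theorem}

A \emph{smooth mapping cylinder neighborhood} of a compact set $Z\subset\R^n$ is a compact neighborhood $N$ with smooth boundary, together with a continuous map $E:\partial N\times[0,1]\to N$ that sends $\partial N\times\{1\}$ into $Z$ and $\partial N\times[0,1)$ diffeomorphically onto $N\setminus Z$.

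\begin{theorem}[Geometry of \PAS{} sets]\label{thm:sets}
For a nonempty compact set $Z\subset\R^n$, the following are equivalent.
\begin{enumerate}[(a)]
\item $Z$ is \PAS{} for some inclusion \eqref{DI} in $\R^n$.
\item There is a smooth $\Phi:\R^n\to\R$ such that $Z=\argmin\Phi$ and $Z$ is \PAS{} for \eqref{SD}.
\item $Z$ has a smooth mapping cylinder neighborhood.
\end{enumerate}
\end{theorem}

The closest antecedent of Theorem~\ref{thm:sets} is the result of Cibotaru and Galaz-Garc\'ia \cite{CG} that zero sets of Kurdyka--\L ojasiewicz functions have mapping cylinder neighborhoods.

The proofs use three ingredients. Lemmas~\ref{lem:trap} and~\ref{lem:transit} provide smooth neighborhoods of $Z$ and smooth fields that imitate \eqref{DI} between two of them. Proposition~\ref{prop:grad} replaces such a field by a gradient. Lemma~\ref{lem:correct} cancels accumulated errors.

\section{Analytical Ingredients for the Main Results}\label{sec:ingr}

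In this section $Z$ is a closed \PAS{} set for \eqref{DI}.

\subsection{Smooth Approximations and Trapping Domains}

By Whitney's approximation theorem there is a smooth map $X:(0,\infty)\times\R^n\to\R^n$ with
\[
\|X(\mu,\xi)-f(\xi)+A_\mu\xi\|\le\mu .
\]
Let $a\in A(y)$. Since $\xi=J_\mu\xi+\mu A_\mu\xi$, monotonicity gives
\[
\langle A_\mu\xi-a,\xi-y\rangle\ge\mu\langle A_\mu\xi-a,A_\mu\xi\rangle\ge\tfrac\mu2\big(\|A_\mu\xi\|^2-\|a\|^2\big).
\]
As $\mu\|A_\mu\xi\|\ge\dist(\xi;C)$, we obtain, for every $\xi\in\R^n$,
\begin{equation}\label{eq:key}
\langle X(\mu,\xi)-(f(y)-a),\xi-y\rangle\le L\|\xi-y\|^2+\mu\|\xi-y\|+\frac\mu2\|a\|^2-\frac{\dist(\xi;C)^2}{2\mu}.
\end{equation}

\begin{lemma}\label{lem:approx}
Let $Q\subset\R^n$ be compact and $T,\eta>0$. There is $\bar\mu>0$ with the following property. If $\mu:[0,T]\to(0,\bar\mu]$ is continuous, $\dot x=X(\mu(t),x)$ and $x(0)=x_0\in Q$, then
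\[
\|Px(t)-S_tPx_0\|<\eta\ \text{ on }[0,T],\qquad \|x(T)-S_TPx_0\|<\eta .
\]
\end{lemma}

\begin{proof}
Fix $\delta>0$. In the time variable $\tau=\int_0^t\mu(r)^{-1}dr$, the equation reads $dx/d\tau=\mu X(\mu,x)$. As $\mu\downarrow0$, the right-hand side converges locally uniformly to the Lipschitz field $Px-x$, whose solutions are $Px_0+e^{-\tau}(x_0-Px_0)$. Choose $\tau_0$ with $e^{-\tau_0}\dist(\cdot;C)<\delta/2$ on $Q$. It corresponds to a time $t_0\le\bar\mu\tau_0$. For small $\bar\mu$, Gronwall's lemma gives $\|x(t_0)-Px_0\|<\delta$, and both $Px(t)$ and $S_tPx_0$ are within $\delta$ of $Px_0$ on $[0,t_0]$.

Take a finite $\delta$-net for $P(Q)$ in $\dom A$, and a point $y_0$ of it within $\delta$ of $Px_0$. For $y(t)=S_ty_0$, the function $a=f(y)-\dot y$ is bounded on $[0,T]$ by a constant $B$ that depends only on the net and on $T$. By \eqref{eq:key},
\[
\tfrac{d}{dt}\|x-y\|^2\le(2L+1)\|x-y\|^2+\bar\mu^2+\bar\mu B^2 .
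\]
For small $\bar\mu$ it follows that $\|x(t)-S_tPx_0\|\le c\,\delta$ on $[t_0,T]$, where $c$ depends only on $L$ and $T$. It remains to take $\delta$ small.
\end{proof}

A \emph{gauge} is a smooth function $\lambda:\R^n\to(0,\infty)$. We put $X_\lambda(x):=X(\lambda(x),x)$. A statement holds \emph{for all small $\lambda$} if there is a gauge $\lambda_0$ such that it holds for all gauges $\lambda\le\lambda_0$. Positive upper bounds imposed on a locally finite family of sets are met by all small $\lambda$. The same remark will be used for other parameters that vary in space.

\begin{definition}
A \emph{trapping domain} is a set $N=[\psi\ge0]$, given with a smooth function $\psi:\R^n\to\R$, such that
\begin{enumerate}[(T1)]
\item $\psi>0$ on $Z$, and $N\subset O_b$ for some $b$;
\item $X_\lambda\psi>0$ on $[\psi=0]$ for all small $\lambda$;
\item $P(N)\subset N$, and $S_t(N\cap C)\subset\inti N$ for all $t>0$.
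\end{enumerate}
\end{definition}

By (T2), $\partial N=[\psi=0]$ is a smooth hypersurface. For locally bounded inclusions, smooth trapping sets usually come from converse Lyapunov theorems such as \cite{CLS}. Monotonicity allows a direct construction.

\begin{lemma}\label{lem:trap}
Let $O\subset O_b$ be open with $S_t(O\cap C)\subset O$ for all $t\ge0$, and let $R$ be a closed set with $Z\subset R\subset O\cap C$. There is a trapping domain $N\subset O$ with $R\subset\inti N$.
\end{lemma}

\begin{proof}
After enlarging $R$, we may assume that it is a neighborhood of $Z$ in $C$. Let $x\in R$. Choose $T>0$ and then $0<r\le e^{-LT}$ such that
\[
\ballc(S_tx,2re^{Lt})\subset O\quad(0\le t\le T),\qquad \ballc(S_Tx,2re^{LT})\cap C\subset R .
\]
Take $y_0\in\dom A$ with $\|y_0-x\|<r$ and put $y(t)=S_ty_0$. Let $\chi(q)=e^{-1/(1-q)}$ for $q<1$ and $\chi(q)=0$ otherwise. Define
\[
q(t,\xi)=r^{-2}e^{-2Lt}\|\xi-y(t)\|^2,\qquad \psi_x(\xi)=\int_0^Te^t\chi(q(t,\xi))\,dt .
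\]
This function is smooth, positive at $x$, and supported in $O\cap\ballc(x,2b+2)$. It satisfies $\psi_x\circ P\ge\psi_x$, because $y(t)\in C$.

Suppose that $v\in\R^n$ and $\kappa\in\R$ satisfy $\langle v-\dot y,\xi-y\rangle\le L\|\xi-y\|^2-\kappa$ for almost every $t$ with $q(t,\xi)<1$. For these $t$ we have $\partial_tq+\langle\nabla_\xi q,v\rangle\le-2\kappa r^{-2}e^{-2Lt}$. Multiplying by $e^t\chi'(q)\le0$ and integrating by parts, we get
\begin{equation}\label{eq:tube}
\langle\nabla\psi_x(\xi),v\rangle\ge\psi_x(\xi)-e^T\chi(q(T,\xi))+\kappa\,\nu_x(\xi),
\end{equation}
where $\nu_x=2r^{-2}\int_0^Te^{(1-2L)t}|\chi'(q)|\,dt$ is continuous and is positive wherever $\psi_x$ is. If $v\in f(\xi)-A(\xi)$, we may take $\kappa=0$. If $v=X(\mu,\xi)$, then by \eqref{eq:key} we may take $\kappa=\dist(\xi;C)^2/(2\mu)-B_x\mu$ with a constant $B_x$.

Choose points $x_i\in R$, finitely many in each bounded set, and constants $c_i>0$ such that $\psi:=\sum_ic_i\psi_{x_i}-1$ is positive on $R$. The sum is locally finite. The set $N=[\psi\ge0]$ lies in $O$ and satisfies (T1) and $P(N)\subset N$.

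Let $\psi(\xi_0)=0$. If $\xi_0\notin C$, then \eqref{eq:tube} shows that $\langle\nabla\psi,X(\mu,\cdot)\rangle\to+\infty$ as $\mu\downarrow0$, uniformly near $\xi_0$. If $\xi_0\in C$, then $\xi_0\notin R$, so all the terms $\chi(q(T,\cdot))$ vanish near $\xi_0$. On a neighborhood of $\xi_0$ we then have $\langle\nabla\psi(\xi),v\rangle\ge1/2$, both for $v=X(\mu,\xi)$ with $\mu$ small and for $v\in f(\xi)-A(\xi)$. This proves (T2) and the rest of (T3).
\end{proof}

Let $N=[\psi\ge0]$ and $N'=[\psi'\ge0]$ be trapping domains with $N'\subset\inti N$. We call $W=N\setminus\inti N'$ a \emph{shell}, and write $M^-=\partial N$ and $M^+=\partial N'$. A smooth field $Y$ on $W$ is \emph{crossing} if $Y\psi>0$ on $M^-$, $Y\psi'>0$ on $M^+$, and every maximal trajectory runs from $M^-$ to $M^+$ in finite time. Given the boundary signs, the last condition holds if every trajectory stays in a compact set and $Yu>0$ on $W$ for some smooth $u$.

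For a crossing field $Y$ and $m\in M^-$, let $T_Y(m)$ be the transit time and $H_Y(m)\in M^+$ the exit point. Let $\gamma_Y(m,t)$ be the trajectory of $m$, kept constant for $t\ge T_Y(m)$. By transversality, $T_Y$ and $H_Y$ are smooth, also with respect to parameters. The \emph{exit map} $H_Y:M^-\to M^+$ is a diffeomorphism, and so is the map $(m,s)\mapsto\gamma_Y(m,sT_Y(m))$ from $M^-\times[0,1]$ to $W$. We call its inverse $(p,s)$ the \emph{coordinates of $Y$}.

\begin{lemma}\label{lem:transit}
Let $W$ be a shell and $\eta>0$. For all small $\lambda$, the field $X_\lambda$ is crossing on $W$, and every point $x=\gamma_{X_\lambda}(m,t)$ with $0\le t\le T_{X_\lambda}(m)$ satisfies
\[
\|Px-S_tPm\|<\eta,\qquad \|\Pi x-\Pi m\|<\eta .
\]
\end{lemma}

\begin{proof}
Let $N\subset O_b$ and $Q_i=\{x\in W:\ i\le\|x\|\le i+1\}$. By Lemma~\ref{lem:limit} there are $T_i>0$ and $0<\eta_i\le\min\{\eta,1\}$ such that $\ballc(S_{T_i}Px_0,\eta_i)\subset\inti N'$ for all $x_0\in Q_i$. Let $\bar\mu_i$ be given by Lemma~\ref{lem:approx} for $Q_i,T_i,\eta_i$. We require (T2) for $N$ and $N'$, and $\lambda\le\bar\mu_i$ on $Q_i+\ballc(0,3b+2)$ for every $i$.

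Consider a trajectory $x(\cdot)$ in $W$ from $x_0\in Q_i$. As long as $t\le T_i$ and it has stayed in $\ballc(x_0,3b+2)$, Lemma~\ref{lem:approx} applies with $\mu(t)=\lambda(x(t))$, extended by a constant. It gives $\|Px(t)-S_tPx_0\|<\eta_i$, and hence $\|x(t)-x_0\|\le3b+1$. So the trajectory does not leave this ball before time $T_i$. By the last estimate of Lemma~\ref{lem:approx}, it reaches $M^+$ before that time.

Now apply this to the points of a backward trajectory in $W$. They all lie within $3b+1$ of its initial point, so only finitely many $T_i$ are involved. The backward trajectory therefore ends in finite time, necessarily on $M^-$. Thus $X_\lambda$ is crossing and the first estimate holds. The second follows from the first, applied with a smaller $\eta$, by (T3) and \eqref{eq:uc}.
\end{proof}

We record a consequence: for every trapping domain $N$,
\begin{equation}\label{eq:onto}
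(N\cap C)\setminus Z\subset\{S_tPm:\ m\in\partial N,\ 0\le t<\infty\}\subset N\cap C .
\end{equation}
The second inclusion is (T3). For the first, let $y\in(N\cap C)\setminus Z$. Lemma~\ref{lem:trap} gives a trapping domain $N'\subset\inti N\cap[\omega<\omega(y)]$. Lemma~\ref{lem:transit} then gives $m_i\in\partial N$ and $t_i\ge0$ with $S_{t_i}Pm_i\to y$. The $m_i$ are bounded, so $y=S_tPm$ for some $m\in\partial N$ and $t\in[0,\infty]$. Since $y\notin Z$, the time $t$ is finite.

\subsection{Replacing a Crossing Field by a Gradient}

A smooth function $\Psi$ on a shell is \emph{adapted} if $\nabla\Psi$ is crossing, $\Psi=\psi$ near $M^-$, and $\Psi=\Lambda+\psi'$ near $M^+$ for some constant $\Lambda\ge1$. Given an open set $\Gamma\subset M^-\times W$, a crossing field $Y$ is \emph{$\Gamma$-controlled} if $(m,\gamma_Y(m,t))\in\Gamma$ for all $m$ and $t$. In that case, in the coordinates of $Y$, every point of $M^-$ has arbitrarily small compact neighborhoods $D$ with
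\begin{equation}\label{eq:D}
D\times p^{-1}(D)\subset\Gamma .
\end{equation}

\begin{proposition}\label{prop:grad}
Let $Y$ be a $\Gamma$-controlled crossing field on a shell $W$, let $Q\subset M^-$ be compact, and let $\eta>0$. There is an adapted function $\Psi$ such that
\begin{enumerate}[(a)]
\item $Y$ is joined to $\nabla\Psi$ by a smooth path of $\Gamma$-controlled crossing fields;
\item $|T_{\nabla\Psi}(m)-T_Y(m)|<\eta$ and $\|\gamma_{\nabla\Psi}(m,t)-\gamma_Y(m,t)\|<\eta$ for all $m\in Q$ and $t\ge0$.
\end{enumerate}
\end{proposition}

\begin{proof}
\textbf{Step 1: Normalization.} We first reduce to the case in which there are a smooth function $\Psi_0$ and a constant $\Lambda\ge1$ with
\begin{equation}\label{eq:norm}
\begin{gathered}
Y\Psi_0=\|Y\|^2\text{ on }W,\qquad Y=\nabla\Psi_0\text{ near }\partial W,\\
\Psi_0=\psi\text{ near }M^-,\qquad\Psi_0=\Lambda+\psi'\text{ near }M^+ .
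\end{gathered}
\end{equation}
Let $(p,s)$ be the coordinates of $Y$. Let $V$ be the field equal to $\nabla\psi$ near $M^-$ and to $\nabla\psi'$ near $M^+$. On $\partial W$ it is a positive multiple of $\nabla s$, so $Vs>0$ on a closed neighborhood $W'$ of $\partial W$. Let $\sigma_0>0$ be small and let $\sigma:M^-\to(0,\sigma_0]$ be continuous. Take a cutoff function $\chi$ equal to $1$ near $\partial W$ and supported in $W'\cap[\min\{s,1-s\}<\sigma(p)]$. Put
\[
Y_\theta=(1-\theta\chi)Y+\theta\chi V,\qquad\theta\in[0,1].
\]
On each compact set, $Y_\theta s$ has a positive lower bound and $\|Y_\theta\|$ has an upper bound, both independent of $\chi$ and $\theta$. Along a trajectory, $p$ changes only in the support of $\chi$.

Choose a locally finite family of compact sets $D_j$ satisfying \eqref{eq:D}, and compact sets $D_j'\subset\inti D_j$ covering $M^-$. While a trajectory lies in $p^{-1}(D_j)$, the variation of $p$ along it is at most a constant times $\max_{D_j}\sigma$. So, if $\sigma$ is small enough on each $D_j$, a trajectory that meets $p^{-1}(D'_j)$ stays in $p^{-1}(D_j)$ in both directions. All the $Y_\theta$ are then crossing and $\Gamma$-controlled.

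Next we rescale $Y_1$. Take a smooth $\kappa_0:W\to(0,1]$, equal to $1$ near $\partial W$ and on the $Y_1$-trajectories from $Q$, such that the integrals $\int\kappa_0\|Y_1\|^2dt$ over the $Y_1$-trajectories are bounded, say by $\Lambda-1$. It suffices to make $\kappa_0$ small outside the union of a compact set and a thin neighborhood of $\partial W$. Let $\beta\ge0$ be a nonzero smooth function supported in $(1-\sigma_0,1)$. Put $\kappa=\kappa_0+g\,\beta(s)$, where $g>0$ is constant along each $Y_1$-trajectory and is determined by $\int\kappa\|Y_1\|^2dt=\Lambda$. Define $\Psi_0(x)$ as the same integral taken from $M^-$ to $x$. Then \eqref{eq:norm} holds for the field $\kappa Y_1$, which is joined to $Y_1$ by fields with the same orbits.

Along the trajectories from $Q$ we have $\kappa\ge1$, the point $p$ moves by $O(\sigma_0)$, and $\kappa Y_1=Y$ while $\sigma_0\le s\le1-\sigma_0$. The time spent outside this range is $O(\sigma_0)$. Hence these trajectories and their transit times differ from those of $Y$ by $O(\sigma_0)$. We may therefore replace $Y$ by $\kappa Y_1$. From now on \eqref{eq:norm} holds, and $p$ refers to the new field. Note that $0\le\Psi_0\le\Lambda$.

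\textbf{Step 2: Tubes.} Fix $\delta\in(0,1/2)$. Choose a new locally finite sequence of compact sets $D_j\subset M^-$ of diameter less than $\delta$ satisfying \eqref{eq:D}. Choose it together with smooth functions $\ell_j$ on $M^-$ such that $\ell_j=-2$ outside $D_j$ and the sets $[\ell_j>0]$ cover $M^-$.

We add constants in $(0,1)$ to $\ell_1,\ell_2,\dots$ in turn, so that at each point the differentials of those $\ell_j$ that vanish there are linearly independent. This is possible by Sard's theorem, applied to $\ell_j$ on $M^-$ and on each intersection of zero sets of earlier functions. We regard the $\ell_j$ as functions on $W$ by composing with $p$. Thus $Y\ell_j=0$.

Let $W''$ be an open neighborhood of $\partial W$ in $W$ on which $Y=\nabla\Psi_0$. For $x\in W\setminus W''$ let $J=\{j:\ell_j(x)=0\}$. The Gram matrix of $(\nabla\ell_j(x))_{j\in J}$ is positive definite. Apply Lemma~\ref{lem:corr} to it and multiply by a large constant. We obtain a bounded smooth function $w$ on $\R^J$ with bounded gradient, and a closed ball $B\subset\inti W$ about $x$ of radius at most $1$, such that on $B$
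\[
\ell_j\ne0\quad(j\notin J),\qquad
\Big\langle\nabla\Psi_0+\sum_{i\in J}\partial_iw(\xi)\nabla\ell_i,\ \nabla\ell_j\Big\rangle\ge2\quad(j\in J,\ \xi\in\R^J,\ \xi_j=0).
\]
Select a locally finite family $(B_\nu,J_\nu,w_\nu)$ of such data whose open balls cover $W\setminus W''$. Choose smooth functions $\chi_\nu\ge0$ supported in $B_\nu$ such that $\bar\chi:=\sum\chi_\nu\le1$, with equality on $W\setminus W''$.

For numbers $0<\alpha_j\le1/\Lambda$, put
\[
\tilde\ell_j=\ell_j+\alpha_j\Psi_0,\qquad v_\nu(x,\xi)=\sum_{i\in J_\nu}\partial_iw_\nu(\xi)\nabla\tilde\ell_i(x).
\]
The compact \emph{tubes} $[\tilde\ell_j\ge0]\subset p^{-1}(D_j)$ cover $W$, and $Y\tilde\ell_j=\alpha_j\|Y\|^2>0$. Each $B_\nu$ meets finitely many of the sets $p^{-1}(D_j)$, and conversely. So we can fix the $\alpha_j$ so small that, on every $B_\nu$,
\begin{gather}
\tilde\ell_j\neq0\quad(j\notin J_\nu),\qquad
\langle\nabla\Psi_0+v_\nu(\cdot,\xi),\nabla\tilde\ell_j\rangle\ge1\quad(j\in J_\nu,\ \xi_j=0),\label{eq:loc1}\\
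|\langle v_\nu(\cdot,\xi),Y\rangle|\le\tfrac\delta2\|Y\|^2\quad(\xi\in\R^{J_\nu}).\label{eq:loc2}
\end{gather}

\textbf{Step 3: Corrugation.} For numbers $r_\nu>0$, let $\xi^\nu=(\tilde\ell_i/r_\nu)_{i\in J_\nu}$ and
\[
\Psi=\Psi_0+\sum_\nu r_\nu\,\chi_\nu\,w_\nu(\xi^\nu).
\]
Then $\Psi=\Psi_0$ near $\partial W$. Since $\nabla\Psi_0=Y$ wherever $\bar\chi<1$,
\[
\nabla\Psi=(1-\bar\chi)Y+\sum_\nu\chi_\nu\big(\nabla\Psi_0+v_\nu(\cdot,\xi^\nu)\big)+e,\qquad e:=\sum_\nu r_\nu w_\nu(\xi^\nu)\nabla\chi_\nu .
\]
Whatever the $r_\nu$ are, \eqref{eq:loc1} gives
\[
\langle\nabla\Psi-e,\nabla\tilde\ell_j\rangle\ge(1-\bar\chi)\alpha_j\|Y\|^2+\bar\chi\ge\min\{1,\alpha_j\|Y\|^2\}\quad\text{on }[\tilde\ell_j=0].
\]
Each $w_\nu$ is bounded, so small $r_\nu$ make $\|e\|$ smaller than any given positive continuous function. Using also \eqref{eq:norm} and \eqref{eq:loc2}, we can fix the $r_\nu$ so that
\begin{equation}\label{eq:barrier}
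\langle\nabla\Psi,\nabla\tilde\ell_j\rangle>0\ \text{ on }[\tilde\ell_j=0]\text{ for all }j,\qquad
\big|Y\Psi-\|Y\|^2\big|\le\delta\|Y\|^2\ \text{ on }W .
\end{equation}
In particular $\Psi$ has no critical point.

Consider the fields $(1-\theta)Y+\theta\nabla\Psi$ for $\theta\in[0,1]$. They equal $Y$ near $\partial W$, they give $\Psi$ a positive derivative, and their trajectories cannot leave a tube in forward time. A forward trajectory thus stays in one tube. The backward trajectory of a point stays in the union of the finitely many tubes containing that point. So these fields are crossing. They are $\Gamma$-controlled by \eqref{eq:D}. Hence $\Psi$ is adapted and (a) holds.

\textbf{Step 4: Timing.} We claim that (b) holds when $\delta$ is small. Let $\Psi_i$ be obtained with $\delta_i\to0$, let $m_i\to m$ in $Q$, and put $x_i=\gamma_{\nabla\Psi_i}(m_i,\cdot)$ and $T_i=T_{\nabla\Psi_i}(m_i)$. Since $\|p(x_i)-m_i\|\le\delta_i$, these curves lie in a fixed compact set. We have $\int_0^\infty\|\dot x_i\|^2dt=\Lambda$, and $\|\dot x_i\|\ge\|Y(x_i)\|/2$ on $(0,T_i)$ by \eqref{eq:barrier}. So the $T_i$ are bounded.

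Along a subsequence, $T_i\to T$, $x_i\to x$ uniformly, and $\dot x_i\rightharpoonup\dot x$ in $L^2$. The limit satisfies $p(x)\equiv m$, so $\dot x$ is a multiple of $Y(x)$ almost everywhere. By \eqref{eq:barrier} it also satisfies $\langle\dot x,Y(x)\rangle=\|Y(x)\|^2$ almost everywhere on $(0,T)$. Thus $\dot x=Y(x)$ on $(0,T)$. Moreover $x(0)=m$, $x(T)\in M^+$, and $x$ is constant after $T$. Hence $T=T_Y(m)$ and $x=\gamma_Y(m,\cdot)$. The claim follows by compactness of $Q$ and continuity of $T_Y$ and $\gamma_Y$.
\end{proof}

\subsection{Control and Correction of the Limit Points}

Let $W$ be a shell and $\eta>0$. A diffeomorphism $G:M^-\to M^+$ is \emph{$\eta$-admissible} if, for all small $\lambda$, it is smoothly isotopic to $H_{X_\lambda}$ through diffeomorphisms $F$ satisfying
\begin{equation}\label{eq:good}
\|\Pi F(m)-\Pi m\|<\eta\qquad(m\in M^-).
\end{equation}
We shall use two simple observations. Let $\lambda_0$ be the gauge given by Lemma~\ref{lem:transit} for $W$ and $\eta$. The gauges $\lambda\le\lambda_0$ form a convex set, and their exit maps all satisfy \eqref{eq:good}. So it is enough to find the isotopy for one $\lambda\le\lambda_0$. Also, exit maps compose across adjacent shells. So the composition of an $\eta$-admissible map and an $\eta'$-admissible map is $(\eta+\eta')$-admissible.

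\begin{lemma}[Tracking]\label{lem:track}
For every shell and every $\eta>0$, there is an adapted function $\Psi$ such that $H_{\nabla\Psi}$ is $\eta$-admissible and
\[
\|P\gamma_{\nabla\Psi}(m,t)-S_tPm\|<\eta\qquad\big(m\in M^-,\ 0\le t\le T_{\nabla\Psi}(m)\big).
\]
\end{lemma}

\begin{proof}
Let $N\subset O_b$ and $\eta'=\min\{1,\eta/3\}$. Take $Y=X_\lambda$ from Lemma~\ref{lem:transit} with accuracy $\eta'$. Apply Proposition~\ref{prop:grad} with an accuracy $\eta''$ and with
\[
\Gamma=\{(m,x):\|\Pi x-\Pi m\|<\eta'\},\qquad Q=\{m\in M^-:\|\Pi m\|\le b/\eta'\}.
\]
By (a), $H_{\nabla\Psi}$ is $\eta'$-admissible. Let $x=\gamma_{\nabla\Psi}(m,t)$. If $m\notin Q$, then $1+\|\Pi m\|$ and $1+\|\Pi x\|$ exceed $b/\eta'$, and so
\[
\|Px-S_tPm\|\le\omega(x)+\|\Pi x-\Pi m\|+\omega(m)<3\eta'.
\]
If $m\in Q$, put $t'=\min\{t,T_Y(m)\}$. By (b) we have $|t-t'|<\eta''$ and
\[
\|Px-S_tPm\|\le\eta''+\eta'+\|S_{t'}Pm-S_tPm\| .
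\]
By \eqref{eq:uc}, this is less than $\eta$ when $\eta''$ is small.
\end{proof}

\begin{lemma}[Correction]\label{lem:correct}
Let $N,N',N''$ be trapping domains, each containing the next in its interior. Let $G:\partial N\to\partial N'$ be $\eta$-admissible and let $0<\eta'\le\eta/2$. There is an adapted function $\Psi$ on $W=N'\setminus\inti N''$ such that $H_{\nabla\Psi}\circ G$ is $\eta'$-admissible and
\[
\|\Pi\gamma_{\nabla\Psi}(G(m),t)-\Pi m\|<2\eta\qquad(m\in\partial N,\ t\ge0).
\]
\end{lemma}

\begin{proof}
Take $\lambda$ small enough for the admissibility of $G$, and for Lemma~\ref{lem:transit} on $N\setminus\inti N''$ with accuracy $\eta'$. Let $H':\partial N\to\partial N'$ and $H'':\partial N\to\partial N''$ be the exit maps of $X_\lambda$. Let $(F_s)_{s\in[0,1]}$ be an isotopy from $G$ to $H'$ satisfying \eqref{eq:good}.

Let $e(m,\cdot)$ parametrize, by normalized time, the part of the $X_\lambda$-trajectory of $m$ that lies in $W$. Then $e:\partial N\times[0,1]\to W$ is a diffeomorphism and $\|\Pi e(m,s)-\Pi m\|<\eta'$. Define a second diffeomorphism by
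\[
E(m,s)=e\big((H')^{-1}F_s(m),\,s\big).
\]
It satisfies $E(\cdot,0)=G$ and $E(\cdot,1)=H''$. The points $E(m,s)$ and $F_s(m)$ lie on the same $X_\lambda$-trajectory, so $\|\Pi E(m,s)-\Pi m\|<2\eta'+\eta\le2\eta$. The crossing field $E_*\partial_s$ is therefore controlled by the open set
\[
\Gamma=\big\{(G(m),x):\ \|\Pi x-\Pi m\|<2\eta,\ \text{ and }\ \|\Pi x-\Pi m\|<\eta'\text{ if }x\in\partial N''\big\}.
\]
Apply Proposition~\ref{prop:grad} to this field. The stated estimate holds because $\nabla\Psi$ is $\Gamma$-controlled. The exit maps of the path in (a), composed with $G$, form an isotopy from $H''$ to $H_{\nabla\Psi}\circ G$ that satisfies \eqref{eq:good} with $\eta'$.
\end{proof}

\section{Proofs of the Main Results}\label{sec:proofs}

If $Z=\R^n$, take $\Phi=0$ and $h=\mathrm{id}$. We exclude this case from now on.

\subsection{Proof of Theorem~\ref{thm:main}}

\textbf{Step 1: The shells.} Choose $b$ with $K\subset O_b$. By Lemma~\ref{lem:trap} there is a trapping domain $N\subset O_b\cap[\dist(\cdot;C)<\vp/3]$ with $K\subset\inti N$. By \eqref{eq:uc} there is $\eta\in(0,\vp/3)$ such that
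\begin{equation}\label{eq:eta}
\|S_ty-S_ty'\|<\vp/3\quad\text{for all }t\ge0\text{ and }y,y'\in N\cap C\text{ with }\|y-y'\|<\eta .
\end{equation}
Put $\vp_k=2^{-k}\eta/3$ and $N_0=N$. Use Lemma~\ref{lem:trap} to choose trapping domains
\[
N_k\subset\inti N_{k-1}\cap[\omega<\vp_k],\qquad k\ge1 .
\]
Their intersection is $Z$. Write $N_k=[\psi_k\ge0]$, $M_k=\partial N_k$ and $W_k=N_k\setminus\inti N_{k+1}$.

We construct adapted functions $\Psi_k$ on $W_k$, with constants $\Lambda_k$. Let $G_k:M_0\to M_k$ denote the composition of the exit maps of $\nabla\Psi_0,\dots,\nabla\Psi_{k-1}$. On $W_0$ apply Lemma~\ref{lem:track} with an accuracy $\eta_0\le\vp_1$, so small that $|\omega(y)-\omega(y')|<\vp_1$ whenever $y,y'\in N$ and $\|y-y'\|<\eta_0$. Then $G_1$ is $\vp_1$-admissible. If $G_k$ is $\vp_k$-admissible, Lemma~\ref{lem:correct} gives $\Psi_k$ such that $G_{k+1}$ is $\vp_{k+1}$-admissible.

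Put $a_0=0$, $a_{k+1}=a_k+\Lambda_k$, and $\Psi=a_k+\Psi_k$ on $W_k$. Near $M_k$ we have $\Psi=a_k+\psi_k$, so $\Psi$ is smooth on $N\setminus Z$. The $\nabla\Psi$-trajectory of $m\in M_0$ crosses $W_0,W_1,\dots$ in turn. By Lemma~\ref{lem:correct}, its points $x\in W_k$ satisfy
\begin{equation}\label{eq:conv}
\|x-\Pi m\|\le\omega(x)+\|\Pi x-\Pi m\|<3\vp_k\qquad(k\ge1).
\end{equation}

\textbf{Step 2: The potential.} We flatten $\Psi$ near $Z$ by a standard device, as in \cite{FP}. Choose smooth functions $\beta_k\ge0$ on $\R$ as follows. The function $\beta_0$ equals $1$ on $(-\infty,a_1]$ and is positive exactly on $(-\infty,a_1+\frac12)$. For $k\ge1$, $\beta_k$ is positive exactly on $(a_k,a_{k+1}+\frac12)$. The function $\Phi_k(x)=\int_{\Psi(x)}^\infty\beta_k(r)\,dr$ vanishes on $N_{k+2}\setminus Z$, so it extends smoothly by zero over $Z$.

Let $c_0=1$. For $k\ge1$ choose $c_k>0$ such that the derivatives of $c_k\Phi_k$ of orders $0,\dots,k$ are bounded by $2^{-k}$ on $N_0\cap\ballc(0,k)$. Then $\Phi=\sum c_k\Phi_k$ is smooth and nonnegative on $N$, and it vanishes exactly on $Z$. On $N\setminus Z$,
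\[
-\nabla\Phi=\Big(\sum_kc_k\beta_k(\Psi)\Big)\nabla\Psi ,
\]
where the factor is positive and equals $1$ on $W_0$. Near $M_0$ we thus have $\Phi=c-\psi_0$ for a constant $c>0$. We use this formula to define $\Phi$ outside $N$. Then $N=[\Phi\le c]$, and (i) holds.

By \eqref{eq:conv}, the solution of \eqref{SD} from $m\in M_0$ converges to $\Pi m$. It takes infinite time to do so, since $\Pi m$ is an equilibrium of a smooth field. Hence $(m,t)\mapsto\phi_tm$ is a diffeomorphism of $M_0\times[0,\infty)$ onto $N\setminus Z$. Again by \eqref{eq:conv}, every forward orbit starting in the neighborhood $N_k$ of $Z$, $k\ge1$, has diameter at most $6\vp_k$. So each point of $Z$ is Lyapunov stable, and (ii) holds.

\textbf{Step 3: The map $h$.} Define
\[
h(\phi_tm)=S_tPm\quad(m\in M_0,\ t\ge0),\qquad h(z)=z\quad(z\in Z).
\]
Then $h\circ\phi_t=S_t\circ h$, the map $h$ is continuous on $N\setminus Z$, and $h(N)=N\cap C$ by \eqref{eq:onto}.

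Let $x_i=\phi_{t_i}m_i\to z\in Z$. For each $k$, eventually $x_i\in N_k$, so $\Pi m_i\to z$ by \eqref{eq:conv}. In particular the $m_i$ lie in a compact subset of $M_0$, which forces $t_i\to\infty$. Lemma~\ref{lem:limit} gives $\|S_{t_i}Pm_i-\Pi m_i\|\to0$. Thus $h(x_i)\to z$, and $h$ is continuous on $N$.

We claim that $\|h(x)-Px\|<\eta$ on $N$. On $Z$ this is trivial, and on $W_0$ it holds by Lemma~\ref{lem:track}. Let $x=\phi_tm\in N_1$, and let $T\le t$ be the time at which this trajectory meets $M_1$. By the choice of $\eta_0$,
\[
\|h(x)-\Pi m\|\le\omega(S_TPm)<\omega(P\phi_Tm)+\vp_1<2\vp_1 .
\]
Also $\|Px-\Pi m\|<3\vp_1$ by \eqref{eq:conv}. Since $5\vp_1<\eta$, the claim follows.

Consequently $\|h(x)-x\|<2\vp/3$ on $N$, which completes (iii). For $x\in N\cap C$, the claim and \eqref{eq:eta} give
\[
\|\phi_tx-S_tx\|\le\|\phi_tx-h(\phi_tx)\|+\|S_th(x)-S_tx\|<\vp .
\]
This is (iv). \qed

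\begin{remark}[The converse]\label{rem:converse}
Suppose that $Z=\Phi^{-1}(0)\subset C$ and that $\Phi$, $N$, $h$ satisfy (ii) and (iii). Then $Z$ is \PAS{} for \eqref{DI}. Indeed, each point of the neighborhood $N\cap C$ has the form $h(x)$, and $S_th(x)=h(\phi_tx)$ converges to a point of $Z$. Points of $Z$ are equilibria by \eqref{eq:semi}. If $h(x_i)\to z\in Z$, then a subsequence of $(x_i)$ converges to some $x\in N$ with $h(x)=z$. By Lemma~\ref{lem:limit} for $\phi$, along this subsequence $S_th(x_i)=h(\phi_tx_i)$ converges to $h(\phi_tx)=S_tz=z$, uniformly in $t$. Hence $z$ is Lyapunov stable.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:global}}

Here $P=\mathrm{id}$ and $U=\Omega$. On $\Omega$ we use the metric
\[
\varrho(x,y)=\sup_{t\ge0}\|S_tx-S_ty\|\ge\|x-y\| ,
\]
for which every $S_t$ is nonexpansive. It is complete, because a uniform limit of solutions converging to points of $Z$ is again such a solution. By \eqref{eq:uc}, it is uniformly equivalent to the Euclidean metric on each trapping domain.

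\textbf{Step 1: A two-sided construction.} Put $\vp_k=2^{-k}\vp/15$ for $k\ge0$. By Lemma~\ref{lem:trap} there are trapping domains $N_k$, $k\in\mathbb Z$, with
\[
N_{k+1}\subset\inti N_k,\qquad N_k\subset[\omega<\vp_k]\quad(k\ge0),\qquad\textstyle\bigcup_kN_k=\Omega .
\]
To obtain $N_{-k-1}$, take for $R$ the union of $N_{-k}$ and a large compact subset of $\Omega$, and take $O=O_b$ with $b$ large. Define $M_k$ and $W_k$ as before.

We choose adapted functions $\Psi_k$ in the order $W_0,W_{-1},W_1,W_{-2},W_2,\dots$. On $W_{-k}$, $k\ge0$, we pick $\eta_k\in(0,\vp_k]$ and use Lemma~\ref{lem:track}. It gives an $\eta_k$-admissible exit map and
\begin{equation}\label{eq:rho}
\varrho\big(\gamma_{\nabla\Psi_{-k}}(m,t),S_tm\big)<\eta_k\qquad\big(m\in M_{-k},\ 0\le t\le T_{\nabla\Psi_{-k}}(m)\big).
\end{equation}
Let $G_k:M_{-k}\to M_k$ be the composition of the exit maps. Then $G_1$ is $3\vp_1$-admissible. If $G_k$ is $3\vp_k$-admissible, we apply Lemma~\ref{lem:correct} on $W_k$ with $G=G_k$ and $\eta'=\vp_k$. After composition with the exit map of $W_{-k-1}$, we find that $G_{k+1}$ is admissible with constant $\vp_k+\vp_{k+1}=3\vp_{k+1}$.

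Define $a_k$ for $k\in\mathbb Z$, and then $\Psi$ and $\Phi$, by the same formulas as before. Now $\Phi$ is smooth on $\Omega$, its zero set and its critical set equal $Z$, and $-\nabla\Phi=\nabla\Psi$ outside $N_1$. A nonconstant orbit of \eqref{SD} meets each $M_{-k}$ at one point $m_k$, and $\|\Pi m_{k+1}-\Pi m_k\|<\vp_{k+1}$. So $\Pi m_k$ converges to some $z\in Z$, with $\|\Pi m_k-z\|\le\vp_k$. By Lemma~\ref{lem:correct}, the points $x\in W_k$ of this orbit satisfy
\begin{equation}\label{eq:conv2}
\|\Pi x-\Pi m_k\|<6\vp_k,\qquad\|x-z\|<8\vp_k\qquad(k\ge1).
\end{equation}
As in the previous proof, this gives (i).

\textbf{Step 2: The map $h$.} For $k\ge0$ define a continuous map $h_k$ on $N_{-k}\setminus Z$ by $h_k(\phi_tm)=S_tm$ for $m\in M_{-k}$. By \eqref{eq:rho} and nonexpansiveness,
\begin{equation}\label{eq:cauchy}
\varrho(h_{k+1},h_k)<\eta_{k+1}\ \text{ on }N_{-k}\setminus Z,\qquad\varrho(h_k,\mathrm{id})<\eta_k\ \text{ on }W_{-k}.
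\end{equation}
Hence $h_k$ converges to a continuous map $h:\Omega\setminus Z\to\Omega$ with $h\circ\phi_t=S_t\circ h$. We extend $h$ by the identity on $Z$. For $x\in N_1\setminus Z$, \eqref{eq:conv2} gives
\[
\varrho(h_0(x),x)\le\omega(m_0)+\|\Pi m_0-\Pi x\|+\omega(x)\le\vp_0+(\vp_0+6\vp_1)+\vp_0=6\vp_0 .
\]
Together with \eqref{eq:cauchy}, this shows that $\varrho(h(x),x)\le7\vp_0<\vp/2$ on $\Omega$. Therefore \eqref{eq:semi} holds, and
\[
\|\phi_tx-S_tx\|\le\|\phi_tx-h(\phi_tx)\|+\varrho(h(x),x)<\vp .
\]

We check continuity at $Z$. For $x\notin Z$, the point $\Pi h(x)=\lim_k\Pi m_k$ is the point $z$ of \eqref{eq:conv2}. Let $x_i\to\bar z\in Z$, where $x_i=\phi_{t_i}y_i$ and $y_i\in M_0$. Then $\Pi h(x_i)\to\bar z$ by \eqref{eq:conv2}. The $y_i$ are bounded, since $\|y_i-\Pi h(x_i)\|\le2\vp_0$, and so $t_i\to\infty$. The points $h(y_i)$ lie in a compact subset of $\Omega$, and $h(x_i)=S_{t_i}h(y_i)$. Lemma~\ref{lem:limit} now gives $h(x_i)\to\bar z$.

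\textbf{Step 3: Surjectivity.} Let $y\in\Omega\setminus Z$. By \eqref{eq:onto}, $y=h_k(x_k)$ for all large $k$. Then $h(x_k)\to y$, so $(x_k)$ is bounded. Suppose that $(x_k)$ eventually leaves every $N_{-j}$. Then \eqref{eq:cauchy} gives $x_k\to y$, which is impossible because $y$ is interior to some $N_{-j}$. So a subsequence converges to a point $x$ of some $N_{-j}$, and $h(x)=y$.

\textbf{Step 4: Injectivity.} Suppose that every $S_t$ is injective on $\Omega$. If $S_tm=S_{t'}m'$ with $m,m'\in M_{-k}$ and $t\le t'$, then $m=S_{t'-t}m'$. By (T3), $t=t'$ and $m=m'$. So every $h_k$ is injective.

The constant $c_j$ can be chosen as soon as $\Psi_{j+1}$ is known. Hence, when we come to choose $\eta_{k+1}$, the field $\nabla\Phi$ and the map $h_k$ are already determined on $N_{-k}\setminus\inti N_k$. By compactness there is $\delta_k>0$ such that
\[
\|h_k(x)-h_k(x')\|\ge\delta_k\quad\text{for }x,x'\in(N_{-k}\setminus\inti N_k)\cap\ballc(0,k)\text{ with }\|x-x'\|\ge1/k .
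\]
We add the requirement $\eta_i\le2^{k-i}\delta_k/3$ for all $i>k\ge1$. Then $\|h-h_k\|\le\delta_k/3$, so $h$ separates all these pairs. Thus $h$ is injective on $\Omega\setminus Z$. No $x\notin Z$ is mapped into $Z$, since $h$ would then be constant on the forward orbit of $x$. So $h$ is a continuous bijection of the open set $\Omega$, and it is a homeomorphism by invariance of domain. \qed

\subsection{Proof of Theorem~\ref{thm:sets}}

Theorem~\ref{thm:main} gives (a)$\Rightarrow$(b). For (b)$\Rightarrow$(a), take $A=0$ and cut off $-\nabla\Phi$ outside a bounded neighborhood of $Z$.

Assume (a). The set $N$ in the proof of Theorem~\ref{thm:main} is compact, because $\omega$ is bounded on it. Put $E(m,s)=\phi_{s/(1-s)}m$ for $s<1$ and $E(m,1)=\Pi m$. This map is continuous by \eqref{eq:conv}, and (c) follows.

Assume (c), and let $Y=E_*\partial_s$ on $\inti N\setminus Z$. Take a smooth partition of unity $(\chi_i)$ on this open set with compact supports. If the constants $c_i>0$ decrease fast enough, then $f=\sum c_i\chi_iY$, extended by zero, is smooth with compact support. Its solutions in $\inti N\setminus Z$ follow the curves $E(m,\cdot)$ with $s\to1$, so they converge to points of $Z$. As the initial point approaches $Z$, its coordinate $s$ tends to $1$. By uniform continuity of $E$, the diameter of its forward orbit then tends to zero. Thus (a) holds with $A=0$. \qed

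\section{Applications}\label{sec:appl}

\begin{example}[Oscillator with dry friction]\label{ex:friction}
As in \cite{STD}, consider in $\R^d\times\R^d$ the system
\[
\dot x=v,\qquad m\dot v\in-\beta x-\alpha v-\partial\|\cdot\|(v),\qquad m,\alpha,\beta>0 .
\]
Its equilibria form the set $Z=\ballc(0,1/\beta)\times\{0\}$. For every $(z,0)\in Z$, the function $\frac\beta2\|x-z\|^2+\frac m2\|v\|^2$ has derivative at most $-\alpha\|v\|^2$ along solutions. With the invariance principle, this shows that $Z$ is \PAS{} with basin $\R^{2d}$.

The Steiner selection computed in \cite{STD} replaces the friction term by $v/\max\{\|v\|,1/k\}$. The same function with $z=0$ shows that all solutions of the resulting system tend to the origin. So, for every $k$, its uniform distance from the original system on the half-line is at least $1/\beta$. In contrast, Theorem~\ref{thm:global} gives a smooth $\Phi$ on $\R^{2d}$ with critical set $Z$ whose steepest descent follows every solution within $\vp$ for all time.

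This example also shows that two features of the theorems cannot be improved. First, $\Phi$ cannot be real analytic, because its zero set meets a line in a nondegenerate bounded segment. Second, $h$ cannot be injective. Near the origin $m\frac d{dt}\|v\|\le-\frac12$ while $v\ne0$, so solutions stop in finite time, whereas nonconstant solutions of \eqref{SD} never do.
\end{example}

\begin{example}[Consensus on a directed graph]
Let $\mathcal L$ be the Laplacian of a strongly connected weighted directed graph. The line $Z=\R(1,\dots,1)$ is \PAS{} for $\dot x=-\mathcal Lx$, with basin $\R^n$. Unless $\mathcal L$ is symmetric, this field is not a gradient. Nevertheless, Theorem~\ref{thm:global} gives a smooth $\Phi$ with $\argmin\Phi=Z$ such that
\[
\|\phi_tx-e^{-t\mathcal L}x\|<\vp\qquad\text{for all }x\in\R^n\text{ and all }t\ge0 .
\]
The two systems are conjugate by a homeomorphism that fixes every consensus state.
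\end{example}

\begin{example}[Which sets can be semistable]
A \PAS{} set is a neighborhood retract, the retraction being $\Pi$. By Theorem~\ref{thm:sets}, this condition is not sufficient. Nicholson \cite{Nicholson} proved that a topologically embedded finite complex in $\R^3$ with a mapping cylinder neighborhood is tame. Hence a wild arc in $\R^3$ is not \PAS{} for any inclusion \eqref{DI}, although it is a retract of $\R^3$.

With more room the obstruction disappears. \emph{Let $Z\subset\R^d\subset\R^n$ be nonempty and compact, with $n\ge\max\{d+3,6\}$. Then $Z$ is \PAS{} for some inclusion \eqref{DI} in $\R^n$, equivalently for a smooth steepest descent, if and only if $Z$ is a neighborhood retract.}

To prove sufficiency, we use Quinn's theorem \cite[Theorem~3.1.1]{Quinn}: a compact neighborhood retract in $\R^n$, $n\ge6$, whose complement is locally $1$-connected at each of its points has a topological mapping cylinder neighborhood $N$, with boundary a closed manifold $M$. The hypothesis holds here by general position with respect to $\R^d$. Since $\dim M\ge5$, the product structure theorem and the theorem that concordance implies isotopy \cite[Essay~I, Theorems~5.1 and~4.1]{KS} apply. They give a smooth structure on $M$ for which the homeomorphism $M\times(0,1)\to\inti N\setminus Z$ can be approximated by diffeomorphisms in the fine $C^0$ topology. A close approximation has the same continuous extension to $s=1$. Its restriction to $s\ge1/2$ defines a smooth mapping cylinder neighborhood, and Theorem~\ref{thm:sets} applies.
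\end{example}

\section{Conclusion}\label{sec:concl}

Near a closed \PAS{} set, and on any compact part of its basin, a Lipschitz perturbation of a maximally monotone flow in $\R^n$ is an exact continuous image of a smooth steepest descent with the same equilibria. For operators with full domain this holds on the whole basin. The single-valued models envisaged in \cite{STD} therefore exist without any boundedness assumption. The construction uses the semiflow itself, so it is a structure theorem and not a test for stability. The potential is in general neither convex nor analytic, and its gradient need not be close to $A-f$.

\appendix
\section{The Corrugation Profile}

\begin{lemma}\label{lem:corr}
Let $J$ be a finite set and let $\mathsf G\in\R^{J\times J}$ be symmetric positive definite. There is a bounded smooth function $w:\R^J\to\R$ with bounded gradient such that $(\mathsf G\nabla w(\xi))_j\ge1$ whenever $j\in J$ and $\xi_j=0$.
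\end{lemma}

\begin{proof}
We use induction on the size of $J$, with $w=0$ for $J=\varnothing$. For $i\in J$, let $w^i$ be the function associated with the principal submatrix indexed by $J\setminus\{i\}$. Regard it as a function on $\R^J$ that does not depend on $\xi_i$. Then $(\mathsf G\nabla w^i(\xi))_j\ge1$ whenever $j\ne i$ and $\xi_j=0$.

Let $w^0$ be smooth with compact support and equal to $\langle\mathsf G^{-1}\mathbf 1,\xi\rangle$ on $[-2,2]^J$, where $\mathbf 1=(1,\dots,1)$. Put $R=1+\sup\|\mathsf G\nabla w^0\|$. Let $\zeta:\R\to[0,1]$ be smooth, zero near $0$, and equal to $1$ outside $(-1,1)$. For $r>0$ define
\[
\tilde w(\xi)=w^0(\xi)+Rr\sum_{i\in J}\zeta(\xi_i)\,w^i(\xi/r).
\]
This function and its gradient are bounded. If $\xi_j=0$, then
\[
(\mathsf G\nabla\tilde w(\xi))_j\ge(\mathsf G\nabla w^0(\xi))_j+R\sum_{i\ne j}\zeta(\xi_i)-O(r),
\]
uniformly in $\xi$. If $\xi\in[-1,1]^J$, the first term equals $1$. Otherwise $\zeta(\xi_i)=1$ for some $i\neq j$, and the first two terms add up to at least $1$. So $w=2\tilde w$ has the required property when $r$ is small.
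\end{proof}

\end{document}
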